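# An Optimal Stochastic Variance Reduced Eigensolver for Nonsymmetric Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of the dominant $k$-dimensional invariant subspace of a nonsymmetric matrix $A=\frac1L\sum_l A_l$ from products of its components with vectors. Existing variance reduced eigensolvers depend on symmetry, while batch subspace iteration takes about $kL/\tau$ products, where $\tau$ is the pseudospectral analogue of the eigengap. We show that the complexity of the problem is
$$k\left(L+\min\{L/\tau,\ 1/\tau^{3}\}\right)$$
up to logarithmic factors. The upper bound is attained by SVR-NEIGS, an algorithm that transports a control variate from a snapshot subspace to the current one. It converges linearly from a random start and needs neither normality nor diagonalizability. The lower bound holds for all adaptive randomized algorithms. It shows that variance reduction cannot help when $L\le\tau^{-2}$, and that Oja-type methods need $\tau^{-3}$ samples where the plug-in estimator needs about $\tau^{-2}$. Finally, products with the transposes lower the cost of the leading eigenvector to about $L+\sqrt L/\tau$.

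## 1 Introduction

Many matrices in machine learning are averages over data and are not symmetric. Examples include empirical transition matrices, the operators of dynamic mode decomposition [22], and the Jacobians that govern the stability of adversarial training [23]. Their dominant invariant subspaces describe the slow or unstable modes of a system. For symmetric matrices, variance reduction [2] has produced eigensolvers that are much faster than batch methods [1, 3, 4, 5]. Their analyses use a variational principle or an orthogonal eigenbasis, and a nonsymmetric matrix generally has neither. To our knowledge, it has remained open how much can be saved over batch iteration for a general matrix.

We settle this question, up to logarithmic factors, for algorithms that multiply components by vectors. We start from the idea of Xu and Ke [1] that a control variate computed at a snapshot must be transported to the current point before it is subtracted. With a suitable transport, each epoch becomes subspace iteration on a surrogate matrix whose error vanishes on the snapshot. This gives **SVR-NEIGS**, which we analyze through a potential defined on backward trajectories of $A$. We then prove a matching lower bound, and show that access to transposes breaks it. The table lists the number of products for $k=1$, omitting logarithms.

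| Setting | Products | Source |
|---|---|---|
| Covariance matrices | $L+L^{3/4}\tau^{-1/2}$ | [5] |
| General matrices, batch iteration | $L/\tau$ | classical |
| General matrices, **upper and lower bound** | $L+\min\{L/\tau,\tau^{-3}\}$ | Theorems 4.1, 4.2 |
| General matrices, with transposes | $L+\sqrt L/\tau$ | Theorem 4.3 |

Section 2 defines the problem and Section 3 develops the algorithm. Section 4 states the main results, and Section 5 draws two consequences for stochastic approximation. Sections 6 and 7 discuss related work and conclude.

## 2 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathrm{St}(n,k)=\{X\in\mathbb R^{n\times k}:X^\top X=I\}$, and $\mathrm{orth}(Y)=Y(Y^\top Y)^{-1/2}$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $n,L,1/\tau,1/\varepsilon$ and $1/\delta$. Arithmetic is exact.

### 2.1 Dominant Invariant Subspaces

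Let $A=\frac1L\sum_{l=1}^LA_l\in\mathbb R^{n\times n}$ with $\|A_l\|\le1$, and let $1\le k<n$. We call $A$ **$(k,\tau)$-separated** if, for some $\rho>0$, exactly $k$ eigenvalues (with algebraic multiplicity) lie outside the circle $|z|=\rho$ and
$$\sigma_{\min}(zI-A)\ge\tau\qquad\text{for all }|z|=\rho. \tag{1}$$
Equivalently, no complex perturbation of norm less than $\tau$ moves an eigenvalue onto the circle. This is a standard measure of conditioning [13, 14]. For a normal matrix one can take $\tau=(|\lambda_k|-|\lambda_{k+1}|)/2$.

Let $V\in\mathrm{St}(n,k)$ span the invariant subspace of the $k$ outer eigenvalues, so that $AV=V\Lambda$ for a $k\times k$ matrix $\Lambda$. As in [1], the error of $X\in\mathrm{St}(n,k)$ is
$$\Theta(X)=k-\|V^\top X\|_F^2=\|(I-XX^\top)V\|_F^2 .$$

### 2.2 Oracle Model

A **query** chooses an index $l$ and a vector $x$ and returns $A_lx$. A **forward algorithm** is any adaptive randomized algorithm that accesses the components only through queries. Its other computation and its memory are unrestricted. Subspace iteration, the Arnoldi method and Oja's method are all forward algorithms. This is also the access offered by a simulator or by forward-mode differentiation.

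### 2.3 Variance Reduced Riemannian Eigensolver

For symmetric $A$, the method of [1] keeps a snapshot $\tilde X$ and the zero-mean control variate $(I-\tilde X\tilde X^\top)(A_l-A)\tilde X$. It moves this matrix to the current iterate $X$ before subtracting it from the stochastic gradient. The move consists of a projection onto the tangent space and, following [4], right multiplication by an orthogonal matrix $B$ that aligns $\tilde X$ with $X$. The remaining noise vanishes when the two subspaces agree.

## 3 SVR-NEIGS

### 3.1 The Transported Control Variate

Alignment is essential without symmetry. If $\Lambda$ has complex eigenvalues, the basis keeps rotating even after its span has converged, so $X-\tilde X$ does not tend to zero.

Let $\hat A$ be the average of a minibatch. We transport the control variate $(\hat A-A)\tilde X$ by the least-squares alignment $B=\tilde X^\top X$, which is the block form of the coefficient used in [7]. With $P=\tilde X\tilde X^\top$, the corrected product is
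$$\hat AX-(\hat A-A)\tilde XB=M_PX,\qquad M_P:=A+(\hat A-A)(I-P). \tag{2}$$
The update is therefore linear in $X$. The surrogate $M_P$ agrees with $A$ on the snapshot, and $\|M_P-A\|\le\|\hat A-A\|$ for every snapshot.

### 3.2 The Algorithm

**Algorithm 1: SVR-NEIGS**

*Input:* components $A_l$, rank $k$, batch size $b$, epoch length $m$, number of epochs $T$.

1. Let $\hat A$ be the average of $b$ independent uniformly sampled components. If $b\ge L$, let $\hat A=A$.
2. Set $X=\mathrm{orth}(G)$ for a standard Gaussian $G\in\mathbb R^{n\times k}$, and set $\tilde X=0$.
3. For $s=0,1,\dots,T$:
   - Compute $Z=A\tilde X$.
   - Repeat $m$ times: $\ B\leftarrow\tilde X^\top X$, $\ X\leftarrow\mathrm{orth}\big(\hat A(X-\tilde XB)+ZB\big)$.
   - Set $\tilde X\leftarrow X$ and $\tilde X^{(s)}=X$.

Epoch $0$ has no control variate and serves as a warm-up. The matrix $\hat A$ is never formed. The algorithm stores $O(nk)$ numbers besides the sampled indices, and it does not need to know $\rho$.

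## 4 Theoretical Analysis

This section states the main results. All proofs are in the appendix.

**Theorem 4.1 (upper bound).** *Let $A$ be $(k,\tau)$-separated, let $\delta\in(0,1)$, and set*
$$b=\Big\lceil\frac{140}{\tau^2}\ln\frac{6n}{\delta}\Big\rceil,\qquad m=\Big\lceil\frac7\tau\ln\frac{3n}{\tau\delta}\Big\rceil .$$
*With probability at least $1-\delta$, all iterates of Algorithm 1 are well defined and*
$$\Theta(\tilde X^{(s)})\le 4^{-s}\,k/\tau^2\qquad\text{for all }s\ge0 .$$
*Each epoch uses at most $k(L+m\min\{b,L\})$ queries. Hence $\Theta\le\varepsilon$ is reached with $\tilde O\big(k(L+\min\{L/\tau,\tau^{-3}\})\big)$ queries.*

The usual contour-integral bound on the movement of an invariant subspace is of order $\|\hat A-A\|/\tau^2$, which would call for $b\approx\tau^{-4}$. We avoid this loss by weighting $\Theta$ along backward trajectories of $A$.

**Theorem 4.2 (lower bound).** *There are absolute constants $c,\tau_0>0$ with the following property. For all $k,L\ge1$ and $\tau\le\tau_0$, there is a dimension $n$, polynomial in $k$, $1/\tau$ and $\ln(2L)$, such that any forward algorithm achieving $\Theta\le\varepsilon$ with probability $2/3$ on every $(k,\tau)$-separated instance needs, in the worst case,*

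*(a) more than $\ c\,\dfrac k\tau\min\Big\{\dfrac{L}{\ln(1/\tau)},\dfrac1{\tau^2}\Big\}$ queries if $\varepsilon\le1/4$;*

*(b) more than $kL/2$ queries if $\varepsilon\le1/(100L)$.*

*This holds even when the algorithm is given $\rho$.*

The two theorems match, and they identify three regimes up to logarithms. For $L\le\tau^{-2}$, batch subspace iteration is optimal. For $\tau^{-2}\le L\le\tau^{-3}$, the cost is $k\tau^{-3}$ regardless of $L$. For larger $L$, a few passes over the data suffice.

The hard instance hides the dominant subspace beside two blocks. A noiseless normal block forces the algorithm to build polynomials of high degree. A noisy non-normal block makes it expensive for those polynomials to grow on a larger circle. The three-circles theorem multiplies the two costs.

That argument uses the holomorphic dependence of forward computations on an eigenvalue. Transposes remove this dependence, and the complexity does change.

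**Theorem 4.3 (transposes).** *Let $A$ be $(1,\tau)$-separated with $\rho$ given, and allow both $A_lx$ and $A_l^\top x$ as queries. Then $\Theta\le\varepsilon$ can be achieved with probability $1-\delta$ using $\tilde O(L+\sqrt L/\tau)$ queries.*

At $L=\tau^{-2}$, transposes thus reduce the cost from about $\tau^{-3}$ to about $\tau^{-2}$.

## 5 Implications

In streaming PCA, Oja's method matches the matrix Bernstein guarantee of the plug-in estimator up to logarithms [6]. Without symmetry this fails for every choice of step sizes, momentum and averaging.

**Corollary 5.1.** *Consider i.i.d. matrices of norm at most $1$ whose mean is $(1,\tau)$-separated, with $\tau\le\tau_0$. The dominant eigenvector of the average of $O(\tau^{-2}\ln n)$ samples has $\Theta\le1/4$ with probability $2/3$. For some $n=\mathrm{poly}(1/\tau)$, any method with this guarantee that uses each sample only to multiply $O(1)$ vectors needs $\Omega(\tau^{-3})$ samples.*

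Linear stochastic approximation solves equations $x=Sx+y$. If $I-S$ is $\tau$-strongly monotone, forward variance reduction needs only $\tilde O(L+\sqrt L/\tau)$ queries [11, 12]. Monotonicity cannot be weakened to stability.

**Corollary 5.2.** *Let $\tau\le\tau_0$. Consider $S=\frac1L\sum_lS_l$ with $\|S_l\|\le2$ and $\sigma_{\min}(zI-S)\ge\tau$ for all $|z|\ge1$. For some $n=\mathrm{poly}(1/\tau,\ln 2L)$, a forward algorithm that solves all such equations to relative error $1/n$ with probability $2/3$ needs $\tilde\Omega(\min\{L/\tau,\tau^{-3}\})$ queries.*

## 6 Related Work

The closest algorithms are those of Shamir [3, 4], Xu and Ke [1], and P. Xu et al. [7]. The last of these uses the correction (2) for a single eigenvector of a symmetric matrix. A similar surrogate appears in the SPAM variant of the Davidson method [8]. Shift-and-invert [5] and recent work on incremental and noisy eigensolvers [9, 10] also treat symmetric matrices. Our contribution on the algorithmic side is the global guarantee for arbitrary matrices and its optimality.

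Pseudospectral analysis of deterministic eigensolvers is classical [13, 15], and Lemma A.1 is the usual small-gain argument of control theory [16]. Fast randomized iteration [24] handles nonsymmetric matrices by sparsifying the iterates, which is a different cost model.

Simchowitz, El Alaoui and Recht [17] proved query lower bounds for a single symmetric matrix, using a determinant to obtain the factor $k$. Reducing adaptive algorithms to Krylov-type algorithms by a random rotation is also a known technique [18]. The new ingredients here are the noisy non-normal block and the volume estimate of Lemma C.2. The value of adjoint access has been studied in operator learning [19], and adjoint-free computation of singular values in [25]. Theorem 4.3 combines a rational filter with the linear solvers of [11, 12].

## 7 Conclusion

We determined, up to logarithmic factors, the number of component products needed to compute a dominant invariant subspace of a general matrix. Transported control variates attain this number. The results are worst-case over $(k,\tau)$-separated matrices, so specialized methods remain faster on symmetric inputs, and we report no experiments. The optimal complexity with transposes remains open: Theorem 4.3 is only an upper bound, and only for $k=1$.

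---

# APPENDIX: Supplementary Material

## A Useful Lemmas

### A.1 Definitions and Basics

**Distances and volumes.** For $X,Y\in\mathrm{St}(n,k)$, let
$$d(X,Y)=\|(I-XX^\top)Y\|_F=\|XX^\top-YY^\top\|_F/\sqrt2 .$$
This is a metric on subspaces, $d\le\sqrt k$, and $\Theta(X)=d(X,V)^2$. For a complex matrix $F$, let $\mathrm{vol}(F)=\det(F^*F)^{1/2}$. It is the product of the distances from each column to the span of the preceding ones, so it is at most the product of the column norms.

**Matrix Bernstein [20].** Let $Z_i$ be independent zero-mean $n\times n$ matrices with $\|Z_i\|\le2$. If $\|\sum_i\mathbb EZ_iZ_i^\top\|$ and $\|\sum_i\mathbb EZ_i^\top Z_i\|$ are at most $v$, then
$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{v+2t/3}\Big).$$

**Gaussian matrices.** Let $W\in\mathbb R^{p\times s}$ have independent $\mathcal N(0,1/p)$ entries.

- **(G1)** $\mathbb E\|W^\top W-I\|_F^2=s(s+1)/p$. If $s\le p$, then $\Pr(\|W\|>3)\le e^{-p/2}$ [21].
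- **(G2)** Let $o_1,o_2,\dots$ be orthonormal, with $o_j$ determined by $Wo_1,\dots,Wo_{j-1}$ and independent randomness. Given this history, the restriction of $W$ to $\{o_1,\dots,o_{j-1}\}^\perp$ has its original Gaussian law. In particular, $Wo_j\sim\mathcal N(0,I/p)$ independently of the history. This follows by induction from rotation invariance.

**Three circles.** Let $\phi$ be a polynomial and $0<r_0<r_1$. Suppose $|\phi|\le a_0$ on $|z|=r_0$ and $|\phi|\le a_1$ on $|z|=r_1$. Then $|\phi|\le a_0^{1-\vartheta}a_1^\vartheta$ on $|z|=r_0^{1-\vartheta}r_1^\vartheta$ for every $\vartheta\in[0,1]$.

### A.2 Lemmas

**Lemma A.1.** *If $\sigma_{\min}(zI-N)\ge\sigma$ on $|z|=\rho$, then every square-summable sequence $(y_t)_{t\in\mathbb Z}$ of vectors or matrices satisfies*
$$\sum_t\|\rho y_{t+1}-Ny_t\|_F^2\ge\sigma^2\sum_t\|y_t\|_F^2 .$$

*Proof.* The Fourier transform turns $y\mapsto(\rho y_{t+1}-Ny_t)_t$ into multiplication by $\rho e^{i\theta}I-N$. Apply Parseval's identity. ∎

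**Lemma A.2.** *Consider a forward algorithm making $q\le n/2$ queries. There is a randomized procedure with the following properties. It receives independent isotropic Gaussian vectors $g_1,\dots,g_q$ and has query access to matrices $D_1,\dots,D_L$. Its queries $(l_j,x_j)$ satisfy*
$$x_j\in\mathrm{span}\{g_1,\dots,g_j,\ D_{l_1}x_1,\dots,D_{l_{j-1}}x_{j-1}\}. \tag{3}$$
*For every fixed $(D_l)$, the sequence $(l_j,x_j)$ has the same law as $(\hat l_j,O^\top\hat x_j)$, where $O$ is Haar orthogonal and $(\hat l_j,\hat x_j)$ are the algorithm's queries on the instance $(OD_lO^\top)$.*

*Proof.* Run the algorithm while sampling $O$ lazily. Maintain the restriction of $O$ to a subspace $\mathcal S$, initially $\{0\}$. Conditionally on the past, $O$ is uniform among the orthogonal extensions of this restriction.

If $\hat x_j$ has a nonzero component orthogonal to $O\mathcal S$, the preimage of its direction is uniform on the unit sphere of $\mathcal S^\perp$. Take this preimage to be the normalized projection of $g_j$ onto $\mathcal S^\perp$, and add it to $\mathcal S$. Now $x_j=O^\top\hat x_j\in\mathcal S$ is determined.

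Query $D_{l_j}x_j$. If the answer has a nonzero component orthogonal to $\mathcal S$, map its direction to an independent uniform unit vector in $(O\mathcal S)^\perp$, and add it to $\mathcal S$. Return $OD_{l_j}x_j$ to the algorithm. Each extension uses the correct conditional law, and $\mathcal S$ lies in the span of the Gaussian vectors and answers seen so far. ∎

## B Main Proof: Theorem 4.1

By (1), every eigenvalue of $A$ is at distance at least $\tau$ from the circle. There are eigenvalues on both sides of it and $\|A\|\le1$. Hence
$$\tau\le\rho,\qquad\rho+\tau\le1,\qquad\tau\le1/2 .$$

Call a real matrix $M$ **admissible** if $\|M-A\|\le\tau/8$. Its resolvent has norm at most $8/(7\tau)$ on $|z|=\rho$, and at most $2/\tau$ on the annulus between the radii $\rho_\pm=\rho\pm3\tau/8$. No eigenvalue meets the circle along the segment from $A$ to $M$, so $M$ has exactly $k$ outer eigenvalues. Let $V_M\in\mathrm{St}(n,k)$ span their invariant subspace, and let $\Pi_M$ be their spectral projector. Since $I-\Pi_M=\frac1{2\pi i}\oint_{|z|=\rho}(zI-M)^{-1}dz$,
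$$\|\Pi_M\|\le1+\frac{8\rho}{7\tau}\le\frac8{7\tau}. \tag{4}$$

### B.1 Inner Iteration Analysis

**Lemma B.1.** *Let $M$ be admissible, and let $X_0\in\mathrm{St}(n,k)$ satisfy $\sigma_{\min}(\Pi_MX_0)\ge1/K$. Then $X_{t+1}=\mathrm{orth}(MX_t)$ is well defined, and for $m\ge1$,*
$$d(X_m,V_M)\le4K\tau^{-2}e^{-3m\tau/4}\,d(X_0,V_M).$$

*Proof.* Write $\Pi=\Pi_M$, $MV_M=V_M\Lambda_M$ and $\Pi X_0=V_M\Gamma$, so that $\|\Gamma^{-1}\|\le K$. Since $\Pi M^tX_0=V_M\Lambda_M^t\Gamma$ has rank $k$, the iterates are well defined. The span of $X_m$ contains the columns of
$$M^mX_0\Gamma^{-1}\Lambda_M^{-m}=V_M+M^m(I-\Pi)\,(I-V_MV_M^\top)X_0\,\Gamma^{-1}\Lambda_M^{-m}.$$
So $d(X_m,V_M)$ is at most the Frobenius norm of the last term.

Cauchy's formula on $|z|=\rho_-$ gives $\|M^m(I-\Pi)\|\le2\rho_-^{m+1}/\tau$. Cauchy's estimate for $(zI-\Lambda_M)^{-1}=-\sum_{j\ge1}z^{j-1}\Lambda_M^{-j}$ on $|z|=\rho_+$ gives $\|\Lambda_M^{-m}\|\le2\rho_+^{1-m}/\tau$. Finally, $\rho_\pm\le1$ and $\rho_-/\rho_+\le e^{-3\tau/4}$. ∎

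### B.2 One Epoch Analysis

Define the backward trajectory $V_j=V(\rho\Lambda^{-1})^j$ for $j\ge0$. It satisfies $AV_{j+1}=\rho V_j$. For an orthogonal projector $P$ of any rank, let
$$\Phi(P)^2=\sum_{j\ge0}\|(I-P)V_j\|_F^2=\|(I-P)VH^{1/2}\|_F^2,\qquad H=\sum_{j\ge0}\rho^{2j}\Lambda^{-j}(\Lambda^{-j})^\top .$$
We abbreviate $\Phi(XX^\top)$ to $\Phi(X)$. On $|z|=\rho$ we have $\|(zI-\Lambda)^{-1}\|\le1/\tau$. Parseval's identity for its power series gives $I\preceq H\preceq(1+\rho^2/\tau^2)I\preceq\tau^{-2}I$. Therefore
$$d(X,V)\le\Phi(X)\le\frac{d(X,V)}\tau,\qquad|\Phi(X)-\Phi(Y)|\le\frac{\sqrt2}\tau\,d(X,Y). \tag{5}$$

**Lemma B.2.** *Suppose $\|\hat A-A\|\le\tau/8$. For every orthogonal projector $P$, the matrix $M=M_P$ of (2) is admissible, and $\Phi(V_M)\le\Phi(P)/7$.*

*Proof.* Admissibility is immediate. Let $U$ be an orthonormal basis of the complement of $V_M$, and let $N=U^\top MU$. Then $U^\top M=NU^\top$. The eigenvalues of $N$ are the inner eigenvalues of $M$, and $(zI-N)^{-1}=U^\top(zI-M)^{-1}U$. So $\sigma_{\min}(zI-N)\ge7\tau/8$ on the circle.

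Define $y_{-j}=U^\top V_j$ for $j\ge0$, and $y_t=(N/\rho)^ty_0$ for $t>0$. This sequence is square-summable. The residual $\rho y_{t+1}-Ny_t$ vanishes for $t\ge0$. For $t=-j<0$ it equals
$$U^\top(A-M)V_j=-U^\top(\hat A-A)(I-P)V_j .$$
Lemma A.1 now gives $\frac{7\tau}8\Phi(V_M)\le\frac\tau8\Phi(P)$. ∎

The surrogate changes between epochs. The next lemma shows that the previous output remains a valid starting point.

**Lemma B.3.** *Let $M$ and $M'$ be admissible. If $d(X,V_{M'})\le\tau^2/4$, then $\sigma_{\min}(\Pi_MX)\ge\tau/2$.*

*Proof.* First take $x$ in the span of $V_{M'}$, on which $M'$ is invertible. Define $y_t=(M'/\rho)^tx$ for $t<0$, and $y_t=(M/\rho)^t(I-\Pi_M)x$ for $t\ge0$. The sequence is square-summable, and
$$\rho y_{t+1}-Ay_t=E_ty_t-\mathbf 1_{t=-1}\,\rho\,\Pi_Mx,\qquad E_t\in\{M'-A,\ M-A\}.$$
By Lemma A.1, $\tau\|y\|_{\ell^2}\le\frac\tau8\|y\|_{\ell^2}+\rho\|\Pi_Mx\|$. Hence
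$$\|x\|\le\|\Pi_Mx\|+\|y_0\|\le\Big(1+\frac{8\rho}{7\tau}\Big)\|\Pi_Mx\|\le\frac8{7\tau}\|\Pi_Mx\| .$$
A unit vector in the span of $X$ is within $\tau^2/4\le1/16$ of such an $x$. By (4), its image under $\Pi_M$ has norm at least $\frac{7\tau}8\cdot\frac{15}{16}-\frac{2\tau}7\ge\frac\tau2$. ∎

### B.3 One Run Analysis

Matrix Bernstein with $v=b$ and $t=b\tau/8$ shows that $\|\hat A-A\|\le\tau/8$ except with probability $\delta/3$. Condition on such an $\hat A$. Let $M_s$ be the surrogate of epoch $s$. All the $M_s$ are admissible, and $M_0=\hat A$ is independent of $G$.

*The random start.* Factor $V_{M_0}^\top\Pi_{M_0}=SQ^\top$ with $Q\in\mathrm{St}(n,k)$. Since $SQ^\top V_{M_0}=I$, we have $\|S^{-1}\|\le1$. Thus
$$\sigma_{\min}\big(\Pi_{M_0}\mathrm{orth}(G)\big)^{-1}\le\|G\|\,\|(Q^\top G)^{-1}\| .$$
By Markov's inequality, $\|G\|^2\le3nk/\delta$ except with probability $\delta/3$. The distance from each column of the Gaussian matrix $Q^\top G$ to the span of the others is distributed as $|\mathcal N(0,1)|$. Except with probability $\delta/3$, all $k$ distances are at least $\delta/(3k)$, and then $\|(Q^\top G)^{-1}\|_F\le3k^{3/2}/\delta$. So the hypothesis of Lemma B.1 holds in epoch $0$ with
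$$K=6n^3/(\tau\delta^2)\ge2/\tau .$$

*Induction over epochs.* Our choice of $m$ gives $e^{-3m\tau/4}\le(\tau\delta/3n)^5$, so
$$\gamma:=4K\tau^{-2}e^{-3m\tau/4}\le\tau^2/(4\sqrt k).$$
If the hypothesis of Lemma B.1 holds in epoch $s$, then $d(\tilde X^{(s)},V_{M_s})\le\tau^2/4$. By Lemma B.3 it then holds in epoch $s+1$, and hence in every epoch.

*Contraction.* Let $s\ge1$ and $\Phi_{s-1}=\Phi(\tilde X^{(s-1)})$. Lemma B.2 and (5) give
$$d(\tilde X^{(s-1)},V_{M_s})\le\Phi_{s-1}+\Phi(V_{M_s})\le\tfrac87\Phi_{s-1}.$$
By (5) and Lemma B.1,
$$\Phi(\tilde X^{(s)})\le\Phi(V_{M_s})+\frac{\sqrt2}\tau\gamma\cdot\frac87\Phi_{s-1}\le\Big(\frac17+\frac{2\sqrt2\,\tau}7\Big)\Phi_{s-1}\le\frac12\Phi_{s-1}.$$
Since $\Phi_0^2\le k/\tau^2$ and $\Theta\le\Phi^2$, the theorem follows. ∎

## C Proof of Theorem 4.2

### C.1 The Hard Instance

Let $\beta=\min\{L/\ln(1/\tau),\tau^{-2}\}$ and $c=10^{-6}$. Choose $\tau_0\le1/16$ small enough that $c\beta/\tau\ge1$ always holds. Suppose an algorithm makes at most $ck\beta/\tau$ queries. Pad its queries, and append its $k$ output columns as final queries, so that their number is a fixed $q\le2ck\beta/\tau$.

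Set
$$\rho=\tfrac12+\tau,\qquad\lambda=\tfrac12+2\tau,\qquad r=\lfloor\log_2(1/\tau)\rfloor-2,\qquad R=\tfrac12e^{1/r},$$
so that $4\tau\le2^{-r}<8\tau$. For a large integer $p$, let $W_1,\dots,W_L\in\mathbb R^{p\times p}$ have independent $\mathcal N(0,1/p)$ entries, and let $\bar W$ be their average. Put
$$E_l=\tfrac16\big(W_l-(1-\tau)\bar W\big).$$
On $\mathbb R^n=\mathbb R^k\oplus(\mathbb R^p)^q\oplus(\mathbb R^p)^r$, define $D_l=\lambda I_k\oplus C\oplus N_l$, where
$$C(y^1,\dots,y^q)=\tfrac12(y^2,\dots,y^q,y^1),\qquad N_l(x^1,\dots,x^r)=(x^2,\dots,x^r,E_lx^1).$$
We call the $\mathbb R^p$-components *slices*. For $x\in\mathbb R^n$, the notation $x^a$ always refers to a slice of its third block. The instance is $A_l=OD_lO^\top$, with $O$ an independent Haar orthogonal matrix.

Suppose all $\|W_l\|\le3$. Then $\|D_l\|\le1$, and the average of the $E_l$ is $\tau\bar W/6$, of norm at most $\tau/2$. So the average $\bar N$ of the $N_l$ is within $\tau/2$ of the nilpotent shift. For $|z|\ge1/2$, the resolvent of that shift has norm at most $\sum_{a=1}^r2^a\le1/(2\tau)$. Hence $\sigma_{\min}(zI-\bar N)\ge\tau$ for all $|z|\ge1/2$. Since $\|C\|=1/2$, the instance is $(k,\tau)$-separated at radius $\rho$, and the first block is its dominant subspace.

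Apply Lemma A.2 with $g_i\sim\mathcal N(0,I_n/p)$. Let $G=[g_1,\dots,g_q]$, and let $\Xi\in\mathbb R^{k\times q}$ be its first block. In the linear combinations (3), replace $g_i$ by the basis vector $e_i$, and $D_{l_i}x_i$ by $zf_i(z)$. This recursively defines polynomial vectors $f_j\in\mathbb R[z]^q$ of degree less than $q$. By induction,
$$\text{the first block of }x_j\text{ equals }\Xi f_j(\lambda). \tag{6}$$

### C.2 One Query Analysis

At step $j$, choose a unit vector $u_j\in\mathbb R^p$ by Gram–Schmidt. It is orthogonal to the earlier $u_i$ with $l_i=l_j$, and
$$x_j^1\in\mathrm{span}\{u_i:i\le j,\ l_i=l_j\}.$$
If no new direction is needed, pick one by a fixed rule. The vectors $E_{l_i}u_i$ for $i\le j$ determine the first $j$ answers.

Write $\mathbf W=[W_1,\dots,W_L]$. Then
$$6E_{l_j}u_j=\mathbf Wa_j,\qquad a_j=\Big(e_{l_j}-\frac{1-\tau}L\mathbf 1\Big)\otimes u_j .$$

**Lemma C.1.** *The $a_j$ are linearly independent and $\|a_j\|\le1$. If $c_j$ is the distance from $a_j$ to the span of its predecessors, then*
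$$\sum_{j=1}^q\ln c_j^{-2}\le\frac{2q}L\ln\frac1\tau .$$

*Proof.* The vectors $e_{l_j}\otimes u_j$ are orthonormal. Let $S$ be the compression of the orthogonal projector $\frac1L\mathbf 1\mathbf 1^\top\otimes I$ to this system. Its eigenvalues lie in $[0,1]$ and its trace is $q/L$. The Gram matrix of the $a_j$ is $I-(1-\tau^2)S$, with determinant $\prod_jc_j^2$. By concavity, $\ln(1-(1-\tau^2)s)\ge s\ln\tau^2$ on $[0,1]$. Sum this over the eigenvalues of $S$. ∎

Let $o_1,\dots,o_q$ be the Gram–Schmidt orthonormalization of the $a_j$, and put $\zeta_j=\mathbf Wo_j$. Then
$$6E_{l_j}u_j=c_j\zeta_j+\sum_{i<j}c_{ji}\zeta_i,\qquad\sum_{i<j}c_{ji}^2\le1-c_j^2. \tag{7}$$
The vectors $x_j,u_j,o_j$ are determined by $G$, the procedure's own randomness and $\zeta_1,\dots,\zeta_{j-1}$. By (G2), $\zeta_j\sim\mathcal N(0,I/p)$ independently of this history.

Let $\mathcal K_j\subset\mathbb R^p$ be spanned by the third-block slices of $G$, by $u_1,\dots,u_j$ and by $\zeta_1,\dots,\zeta_{j-1}$. Its dimension is at most $(r+2)q$. Write $\zeta_j=\zeta_j^\parallel+\zeta_j^\perp$ for the orthogonal decomposition with $\zeta_j^\parallel\in\mathcal K_j$.

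Let $\mathcal E$ be the event that all of the following hold:

1. $\|W_l\|\le3$ for all $l$, and $\|\Xi\|\le\tau/4$.
2. The matrix whose columns are all $q(q+r)$ slices of $G$ has smallest singular value at least $1/2$.
3. $\|[\zeta_1,\dots,\zeta_q]\|\le2$, and $\|\zeta_j^\parallel\|\le\tau$ and $\|\zeta_j^\perp\|\ge1/2$ for all $j$.

We have $\mathbb E\|\Xi\|_F^2=kq/p$ and $\mathbb E\|\zeta_j^\parallel\|^2\le(r+2)q/p$. By (G1), Markov's inequality and a union bound, $\Pr(\mathcal E)\ge0.9$ for some $p$ polynomial in $q$, $1/\tau$ and $\ln(2L)$. Since $q\le k\tau^{-3}$, the dimension $n$ is as claimed.

For $z\in\mathbb C$, define a map $\pi_z:\mathbb C^n\to\mathbb C^p$ of norm one by
$$\pi_z(x)=\frac1{\nu_z}\sum_{a=1}^rz^{r-a}x^a,\qquad\nu_z^2=\sum_{a=1}^r|z|^{2(r-a)} .$$
Direct substitution gives
$$\pi_z(D_lx)=z\,\pi_z(x)+\nu_z^{-1}(E_l-z^rI)x^1 .$$
Let $w_j=6(E_{l_j}-z^rI)u_j$, and let $Q_z$ be the orthogonal projector onto $\{w_1,\dots,w_q\}^\perp\subset\mathbb C^p$. Then $Q_z$ annihilates $(E_{l_j}-z^rI)x_j^1$ for every $j$. Writing $G_z=\pi_z(G)$, induction on (3) yields
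$$Q_z\pi_z(x_j)=Q_zG_zf_j(z). \tag{8}$$
On $\mathcal E$, item 2 gives $\sigma_{\min}(G_z)\ge1/2$.

**Lemma C.2.** *On $\mathcal E$, for every $|z|=R$,*
$$\mathrm{vol}(Q_zG_z)\ge e^{-\Delta/2}\,\mathrm{vol}(G_z),\qquad\Delta:=1.5\cdot10^5\,q/\beta .$$

*Proof.* Let $h_j$ be the distance from $w_j$ to the span of the columns of $G_z$ and of $w_1,\dots,w_{j-1}$. That span lies in the complexification of $\mathcal K_j$. By (7), the component of $w_j$ orthogonal to $\mathcal K_j$ is $c_j\zeta_j^\perp$. So $h_j\ge c_j\|\zeta_j^\perp\|\ge c_j/2$.

Since $6|z|^r=6e\,2^{-r}\le131\tau$, the component of $w_j$ inside the complexification has norm at most $2\sqrt{1-c_j^2}+132\tau$. Therefore
$$\frac{\|w_j\|^2}{h_j^2}\le1+\frac{4\big(2\sqrt{1-c_j^2}+132\tau\big)^2}{c_j^2}\le\frac{1+32(1-c_j^2)+1.4\cdot10^5\tau^2}{c_j^2}.$$
Take logarithms and use $1-c_j^2\le\ln c_j^{-2}$. By Lemma C.1,
$$\sum_j\ln\frac{\|w_j\|^2}{h_j^2}\le\frac{66q}L\ln\frac1\tau+1.4\cdot10^5q\tau^2\le\Delta .$$
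Finally, computing the volume of $[G_z,w_1,\dots,w_q]$ in two orders gives
$$\mathrm{vol}(G_z)\prod_jh_j=\mathrm{vol}([w_1,\dots,w_q])\,\mathrm{vol}(Q_zG_z)\le\prod_j\|w_j\|\cdot\mathrm{vol}(Q_zG_z).\qquad∎$$

### C.3 One Run Analysis

Work on $\mathcal E$. Let $X\in\mathrm{St}(n,k)$ be the output in the frame of the $D_l$. Its columns are the last $k$ queries. Let $F(z)$ be the $q\times k$ matrix of the corresponding $f_j(z)$, and define the polynomial
$$\phi(z)=\det\big(\Xi F(z)\big),\qquad\text{so that}\qquad|\phi(z)|\le(\tau/4)^k\,\mathrm{vol}(F(z)).$$

*The inner circle.* For $\omega^q=1$, let $\chi_\omega(x)=q^{-1/2}\sum_a\omega^{-a}y^a$, where the $y^a$ are the second-block slices of $x$. Then $\chi_\omega(D_lx)=\frac\omega2\chi_\omega(x)$, so $\chi_\omega(x_j)=\chi_\omega(G)f_j(\omega/2)$. By item 2 and Parseval's identity,
$$\sum_{\omega^q=1}\|f_j(\omega/2)\|^2\le4\sum_{\omega^q=1}\|\chi_\omega(x_j)\|^2\le4\|x_j\|^2 .$$
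Since $\deg f_j<q$, the left side is $q$ times the sum of the squared norms of the coefficients of $f_j(\cdot/2)$. By Cauchy–Schwarz, $\|f_j(z)\|\le2\|x_j\|$ on $|z|=1/2$. Hence $|\phi|\le(\tau/2)^k$ on that circle.

*The outer circle.* Let $|z|=R$. The restriction of $Q_z$ to the range of $G_z$ has singular values at most $1$. By Lemma C.2 their product is at least $e^{-\Delta/2}$, and so is the product of any $k$ of them. By (8),
$$1\ge\mathrm{vol}(Q_z\pi_z(X))=\mathrm{vol}(Q_zG_zF(z))\ge e^{-\Delta/2}\,2^{-k}\,\mathrm{vol}(F(z)).$$
Hence $|\phi|\le(\tau/2)^ke^{\Delta/2}$ on $|z|=R$.

*Interpolation.* We have $\lambda=(1/2)^{1-\vartheta}R^\vartheta$ with $\vartheta=r\ln(1+4\tau)\le4r\tau<1$. Also $\Delta\le0.3k/\tau$ and $r\ln2\le\ln(1/\tau)$. The three-circles theorem gives
$$|\phi(\lambda)|\le(\tau/2)^ke^{2r\tau\Delta}\le(\tau/2)^ke^{0.6rk}\le2^{-k}\le\tfrac12 .$$

By (6), $\phi(\lambda)=\det(V^\top X)$. If $\Theta(X)\le1/4$, the squared singular values $s_i\in[0,1]$ of $V^\top X$ would satisfy
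$$\phi(\lambda)^2=\prod_is_i\ge1-\sum_i(1-s_i)\ge\tfrac34,$$
which is impossible. So, with probability at least $0.9$, the instance is valid and the algorithm fails. This proves part (a). ∎

### C.4 Proof of Part (b)

Let $W_l\in\mathbb R^{p\times k}$ have independent $\mathcal N(0,1/p)$ entries, where $p=n-k$ exceeds a large constant times $k+\ln(2L)$. Set
$$A_l=\begin{pmatrix}\frac12I_k&0\\ \frac16W_l&0\end{pmatrix}.$$
With probability at least $0.95$, all $\|W_l\|\le3$. Then $\|A_l\|\le1$, and the resolvent of $A$ has norm at most $4+8$ on $|z|=1/4$. So $A$ is $(k,1/12)$-separated. Its dominant subspace consists of the vectors $(u,\bar Wu/3)$.

After at most $kL/2$ queries, let $P_l$ project onto the directions of $\mathbb R^k$ orthogonal to all queries made to $W_l$. Since $\sum_l\mathrm{tr}P_l\ge kL/2$, some unit vector $u$, determined by the transcript, has $\sum_l\|P_lu\|^2\ge L/2$. By (G2), given the transcript, $\bar Wu/3$ is Gaussian with covariance $\sigma^2I/p$, where $\sigma^2\ge1/(18L)$.

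Project $(u,\bar Wu/3)$ onto the part of $0\oplus\mathbb R^p$ orthogonal to the output $X$. This subspace has dimension at least $p-k$. A noncentral chi-square variable stochastically dominates the central one, so the projection has squared norm at least $\sigma^2/2$ with probability at least $0.95$. The vector itself has squared norm at most $2$. Thus, with probability at least $0.9$, the instance is valid and $\Theta(X)\ge\sigma^2/4\ge1/(72L)$. ∎

## D Remaining Proofs

### D.1 Proof of Theorem 4.3

We use the following result on asymmetric SVRG [11, 12]. Let $K=\frac1L\sum_lK_l$ be real, with $\|K_l\|=O(1)$ and $K+K^\top\succeq2\mu I$. Then $K^{-1}y$ can be computed to relative error $\eta$, with probability $1-\delta'$, using $(L+\sqrt L/\mu)\,\mathrm{polylog}(L,1/\mu,1/\eta,1/\delta')$ products with the $K_l$.

*Resolvents.* Let $N=zI-A$ with $|z|\le3$ and $\sigma_{\min}(N)\ge\mu:=\tau/3$. View $N$ as a real matrix of twice the dimension, and put
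$$K=\begin{pmatrix}\mu I&N^\top\\-N&\mu I\end{pmatrix}.$$
The first block $x$ of $K^{-1}(0,-y)$ satisfies $y-Nx=\mu^2(\mu^2I+NN^\top)^{-1}y$, which has norm at most $\|y\|/2$. Since $\|K^{-1}\|\le1/\mu$ and $\|N\|\le4$, solving to relative error $\mu/16$ leaves a residual of at most $3\|y\|/4$. Iterative refinement therefore applies $N^{-1}$ to relative error $\eta$ with $\tilde O((L+\sqrt L/\tau)\ln(1/\eta))$ queries.

*A rational filter.* The outer eigenvalue $\lambda$ is simple, and hence real. The map $s(z)=(z+\rho)/(z-\rho)$ sends $|z|>\rho$ to the right half-plane, and $s(\lambda)\in[\tau/2,2/\tau]$. For integers $|j|\le\lceil\log_2(2/\tau)\rceil$, let $s_j=2^j(1+i)$ and
$$\psi_j(z)=\frac{s(z)+\bar s_j}{s(z)-s_j},\qquad\psi=\prod_j\psi_j .$$
Each $|\psi_j|\le1$ on $|z|\le\rho$. For real $s=2^jt>0$,
$$\Big|\frac{s+\bar s_j}{s-s_j}\Big|^2=\frac{(1+t)^2+1}{(1-t)^2+1}\in[1,9], \tag{9}$$
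and this ratio is at least $5$ for $t\in[1,2]$. Thus $|\psi(\lambda)|\ge2$.

The pole of $\psi_j$ is $z_j=\rho(s_j+1)/(s_j-1)$, and $|z_j|\le3$ by (9). The function
$$\frac{s(z)-s(\lambda)}{s(z)+s(\lambda)}\,(zI-A)^{-1}$$
is holomorphic on $|z|\ge\rho$, vanishes at infinity, and has norm at most $1/\tau$ on the circle. The maximum principle and (9) give $\|(z_jI-A)^{-1}\|\le3/\tau$.

Evaluating at $\infty$ and at $0$ shows that $\psi_j(z)=\alpha_j+\beta_j/(z-z_j)$ with $|\alpha_j|\le3$ and $|\beta_j|\le12$. So $\|\psi_j(A)\|\le40/\tau$, and applying $\psi_j(A)$ takes one resolvent solve of the kind above.

*The eigenvector.* Let $g$ be a uniform unit vector. Then $\|\Pi_Ag\|\ge\delta/(2\sqrt n)$ with probability at least $1-\delta/2$. Cauchy's formula on $|z|=\rho$ gives
$$\|\psi(A)^tg-\psi(\lambda)^t\,\Pi_Ag\|\le1/\tau .$$
Take $t=O(\ln(n/(\tau\varepsilon\delta)))$, so that there are $J=O(t\ln(1/\tau))$ solves. Relative accuracy $(\tau/80)^J$ in each solve adds a total error of at most $1$. The result is $\alpha V+e$ for a complex scalar $\alpha$, with $|\alpha|\ge2^t\delta/(2\sqrt n)$ and $\|e\|\le2/\tau$. Normalizing the larger of its real and imaginary parts gives $\Theta\le\varepsilon$. There are polylogarithmically many solver calls, and a union bound completes the proof. ∎

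### D.2 Proof of Corollary 5.1

For $k=1$, $H$ is a scalar, $\Phi(X)^2=H\,\Theta(X)$ and $\Phi(0)^2=H$. By matrix Bernstein, $O(\tau^{-2}\ln n)$ samples give $\|\hat A-A\|\le\tau/8$ with probability $2/3$. Lemma B.2 with $P=0$ then gives $\Theta(V_{\hat A})\le1/49$.

For the lower bound, sample uniformly from the components in Theorem 4.2(a), with $L=\lceil\tau^{-2}\ln(1/\tau)\rceil$. A method using $t$ samples is a forward algorithm making $O(t)$ queries. ∎

### D.3 Proof of Corollary 5.2

Take an instance from Section C.1 with $k=1$ and all $\|W_l\|\le3$. Put $z_0=\frac12+3\tau$ and $S_l=A_l/z_0$. These matrices satisfy the hypotheses of the corollary. A solver for $x=Sx+y$ applies $U=\tau(z_0I-A)^{-1}$, and $\|U\|\le1$. The spectral projector of this instance is $VV^\top$, so Cauchy's formula on $|z|=\rho$ gives
$$\|U^t-VV^\top\|\le2^{-t}/\tau .$$

Let $t=\lceil\log_2(n/\tau)\rceil$. Repeat each solve $O(\ln t)$ times, and keep the output with the smallest median distance to the others. This gives relative error $3/n$ except with probability $1/(10t)$. Starting from a uniform unit vector $g$, we obtain $VV^\top g$ up to an error $O(t/n)$.

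With probability at least $0.9$, $|V^\top g|\ge0.1/\sqrt n$. Since $n\ge1/\tau$ and $\tau_0$ can be taken small, the normalized result has $\Theta\le1/4$ with probability at least $0.8$. Section C.3 uses correctness only on this family of instances, so its bound applies to the $O(t\ln t)$ solves together. ∎
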